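\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{known}{Theorem (Carlstein 2020)}
\newtheorem*{corollary}{Corollary}
\newcommand{\K}{\mathcal K}

\title[Weak Strategy-Proofness on Cycle-Rich Domains]{Weak Strategy-Proofness on Cycle-Rich Domains: Condorcet and Borda for Any Number of Alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
With a continuum of voters and three alternatives, a Paretian, anonymous, neutral and weakly strategy-proof rule on a rich domain must be Condorcet's Method or the Borda Count. We extend this theorem to any finite number of alternatives on \emph{cycle-rich} domains, a class that includes all rich three-alternative domains and all path-connected domains. Apart from ties, the rule is one of the two methods applied to the alternatives that can be ranked first, at least when each of these receives first-place votes. With no veto power in place of neutrality, the same holds with a tree of weighted Borda Counts in place of the two methods. Under the original definition of richness, the theorem fails for every number of alternatives above three.
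\end{abstract}

\maketitle
\tableofcontents

\section*{Introduction}

A society must choose from a finite set $X$ of at least two alternatives. Each voter ranks $X$ strictly, and we abbreviate $x\succ y\succ z$ as $xyz$. The rankings that voters may hold and report form a \textbf{domain} $U$. The voters form a continuum, and a \textbf{profile} $u$ gives the share $u(r)$ holding each $r\in U$. We write $u(x\succ y)$ for the share preferring $x$ to $y$.

A \textbf{voting rule} $F$ assigns to each profile a winner or a tie. Ties must be nongeneric: among the profiles with any given support, they have measure zero. In particular, there is no tie when all voters agree. We write $F=G$ if two rules agree wherever both have a winner. We use the following axioms.

\textbf{Pareto} (P). No alternative is preferred to the winner by every voter.

\textbf{Unanimity} (Un). If all voters have the same ranking, its top wins. This follows from P.

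\textbf{Anonymity} (A). Only the shares $u(r)$ matter. This is built into our notation.

\textbf{Neutrality} (N). If $\sigma$ is a permutation of $X$, and $u$ and $\sigma u$ are both profiles on $U$, then $F(\sigma u)=\sigma F(u)$.

\textbf{Strategy-Proofness} (SP). No coalition can manipulate. That is, no coalition can, by misreporting, replace the winner with one that all its members prefer.

\textbf{Weak Strategy-Proofness} (WSP). For some $\varepsilon>0$, no coalition of size less than $\varepsilon$ can manipulate.

Two rules are central. For $Y\subseteq X$, \textbf{Condorcet's Method} $F^C(u,Y)$ elects the member of $Y$ that a strict majority prefers to each other member. In the \textbf{Borda Count} $F^B(u,Y)$, each voter gives $x\in Y$ one point for every member of $Y$ ranked no higher than $x$, and the unique highest total wins.

Each rule has a natural domain. A \textbf{Condorcet Cycle domain} consists of all rotations of one ranking, as in $\{xyz,yzx,zxy\}$. A domain is \textbf{single-peaked on a tree}, whose vertices are the alternatives, if every ranking declines along each path leading away from its top.

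Dasgupta and Maskin (2019) call a domain \textbf{rich} if each alternative is neither first nor last in some ranking. For three alternatives and a rich domain, their Theorem 6 shows that P, A, N and SP leave only the two rules above. Carlstein obtained the same conclusion from the weaker incentive axiom.

\begin{known}
Let $|X|=3$ and let $U$ be rich. If $F$ satisfies P, A, N and WSP on $U$, then $F=F^B(\cdot,X)$ or $F=F^C(\cdot,X)$.
\end{known}

Our aim is to remove the restriction $|X|=3$. It cannot simply be deleted, as Step 4 gives counterexamples for every $|X|\ge4$. We first have to isolate what richness provides.

A \textbf{contender} is an alternative that some ranking in $U$ puts first, and $T$ denotes the set of contenders. A \textbf{leading cycle} is a cyclically ordered set $K$ of at least two alternatives such that, for each $x\in K$, some ranking $r_x\in U$ begins
\[
x,\ x^+,\ x^{++},\ \dots,\ x^-.
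\]
Here $x^+$ and $x^-$ are the successor and predecessor of $x$ in $K$. The cycle is \textbf{symmetric} if the $r_x$ can be chosen so that a single permutation of $X$ takes every $r_x$ to $r_{x^+}$. This is the case, for instance, if they agree below $K$. For example, the domain
\[
\left\{\begin{array}{ccccc}
x&y&z&x&w\\ y&z&x&w&x\\ z&x&y&y&y\\ w&w&w&z&z
\end{array}\right\}
\]
has the symmetric leading cycles $(x,y,z)$ and $(x,w)$.

We call $U$ \textbf{cycle-connected} if any two distinct contenders are joined by a chain of overlapping leading cycles. We call it \textbf{cycle-rich} if symmetric leading cycles suffice. Nothing is required of the other rankings in $U$. Every Condorcet Cycle domain is cycle-rich. So is every domain whose contenders are connected by swaps of the first two entries of a ranking, which includes the path-connected domains of Chatterji, Sanver and Sen (2013).

\emph{Every rich domain on three alternatives is cycle-rich.} To see this, place the six rankings on a hexagon so that neighbors differ by one adjacent swap. Opposite vertices have the same middle alternative, so a rich domain meets each opposite pair. It therefore contains three alternate vertices, which form a symmetric leading cycle on $X$, or else it is an arc of the hexagon. Along an arc, the top changes only by a swap of the first two entries.

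\begin{theorem}
Let $X$ be finite and let $U$ be cycle-rich. If $F$ satisfies Un, A, N and WSP on $U$, then one of the following holds.
\begin{enumerate}
\item[(B)] $|T|\ge3$, the restriction of $U$ to $T$ is a Condorcet Cycle domain, and $F=F^B(\cdot,T)$.
\item[(C)] The restriction of $U$ to $T$ is single-peaked on a tree, and $F=F^C(\cdot,T)$ on the profiles in which every contender has a positive share of first places.
\end{enumerate}
In case (C), suppose also that $T=X$, or that the restriction of $U$ to each three alternatives admits some rule satisfying the four axioms. Then $F=F^C(\cdot,X)$, with no restriction on the profiles.
\end{theorem}

When $|X|=3$, the last supposition is met by $F$ itself, and $T=X$ in case (B). So Theorem 1 contains the theorems of Dasgupta--Maskin and Carlstein, with P weakened to Un. It also settles existence when every alternative is a contender.

\begin{corollary}
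Let $U$ be cycle-rich with $T=X$. A rule satisfying Un, A, N and WSP exists if and only if $U$ is a Condorcet Cycle domain or is single-peaked on a tree. The rule is then $F^B(\cdot,X)$ or $F^C(\cdot,X)$, respectively, and it satisfies SP.
\end{corollary}

Why do just two rules survive? The answer comes from a more general theorem, in which the following axiom replaces Un and N.

\textbf{No Veto} (NV). For some $\eta>0$, if a share above $1-\eta$ holds the same ranking, then the winner, if there is one, is the top of that ranking.

A \textbf{Borda tree} on $U$ is a family $\K$ of cyclically ordered subsets of $T$, each with at least two members. Each cycle $K\in\K$ carries positive weights $\lambda_K(x)$, $x\in K$, which sum to one. We require:
\begin{enumerate}
\item[(T1)] The graph joining each contender to the cycles that contain it is a tree.
\item[(T2)] On each $K$, every ranking in $U$ is a rotation of $K$, beginning at the member of $K$ nearest in this tree to the top of the ranking.
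\item[(T3)] If $x$ lies in distinct cycles $K$ and $K'$, then $\lambda_K(x)+\lambda_{K'}(x)\ge1$.
\end{enumerate}
In the \textbf{weighted Borda Count} on $K$, each voter gives $x$ the total weight of the members of $K$ ranked no higher than $x$. The \textbf{rule of the tree} elects the contender that wins this count in every cycle containing it.

In the domain displayed above, for example, give $(x,y,z)$ equal weights and give $(x,w)$ the weights $(2/3,1/3)$. The rule elects $w$ if more than two thirds rank it first. If fewer do, it elects the Borda winner among $x,y,z$.

\begin{theorem}
Let $X$ be finite.
\begin{enumerate}
\item[(a)] Let $U$ be cycle-connected and let $F$ satisfy A, NV and WSP. Then there is a Borda tree whose rule $G$ has the following property: wherever $F$ and $G$ have different winners, every voter prefers $F(u)$ to $G(u)$. In particular, $F=G$ on the profiles in which every contender has a positive share of first places. If $T=X$, then $F=G$ on all profiles.
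\item[(b)] On any domain, the rule of a Borda tree satisfies A, NV and SP.
\end{enumerate}
\end{theorem}

On a cycle-rich domain, Neutrality makes the weights within each cycle equal. Condition (T3) then reads
\[
\frac1{|K|}+\frac1{|K'|}\ge1,
\]
so two cycles can meet only if both are pairs. Either there is one cycle, which gives the Borda Count, or every cycle is a pair, which gives Condorcet's Method.

Several ingredients are known. Barbie, Puppe and Tasn\'adi (2006) showed that the Borda Count is non-manipulable on Condorcet Cycle domains of any size. Single-peakedness on trees is due to Demange (1982). Borda trees made only of pairs are generalized median rules, as studied by Moulin (1980) and Danilov (1994). Dasgupta and Maskin (2020) characterize majority rule, also under small-coalition manipulation, but they assume independence of irrelevant alternatives, which we do not. Connecting alternatives through the first two entries of rankings goes back to Aswal, Chatterji and Sen (2003). For finite electorates, Chatterji, Sanver and Sen (2013) and Chatterji and Zeng (2022) use such connections to derive semi-single-peakedness from an anonymous, unanimous, strategy-proof rule that depends only on tops. We do not assume that the rule depends only on tops.

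The proof has three steps. Step 1 finds a weighted Borda Count on each leading cycle. Step 2 shows that these cycles cannot be expanded and that they form a Borda tree. Step 3 identifies the rule on the whole domain. The plan of Step 1 and of 2.I follows Dasgupta--Maskin and Carlstein, as does the device of cutting a large misreport into small ones. We also use the monotonicity argument of Muller and Satterthwaite (1977) and the option sets of Barber\`a and Peleg (1990). Step 4 contains the counterexamples.

\section*{Step 1}

We prove Theorems 1 and 2(a) together, so assume the hypotheses of one of them. In either case $F$ satisfies Un. Fix a family $\K$ of leading cycles, with distinct underlying sets, that connects the contenders. For Theorem 1, take these cycles to be symmetric. The family is empty if $|T|=1$.

\medskip
\textbf{1.0 (set up)} We divide the voters into finitely many \emph{blocs} of positive weight. Each bloc reports a single ranking.

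\begin{lemma}
For almost every vector of bloc weights, every list of reports has a winner and no single bloc can manipulate.
\end{lemma}

\begin{proof}
For a fixed list of reports, the map from weights to profiles is linear and onto the profiles with a given support. The preimage of the ties is therefore null. There are finitely many lists, which proves the first claim.

Now split one bloc in proportions $\theta$ and $1-\theta$, and apply the first claim to the finer division. By Fubini's theorem, for almost every original weight vector there are winners for almost every $\theta$. The bloc can thus pass from $r$ to $r'$ in steps smaller than $\varepsilon$, through profiles that have winners. By WSP, no step improves the outcome according to $r$.
\end{proof}

Call weights \emph{generic} if Lemma 1 holds for them and for every merger of their blocs. Once the finitely many quotas below are defined, we also require that no nonempty proper set of blocs has total weight equal to a quota. Almost all weights are generic. Whenever we choose weights, we choose generic ones from a nonempty open set. Lemma 1 has two consequences.
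\begin{enumerate}
\item[(L1)] Suppose $x$ wins and a bloc changes its report without moving any alternative from below $x$ to above $x$. Then $x$ still wins.
\item[(L2)] If a bloc changes its report to $r$, the new winner is at least as good as the old one according to $r$. In particular, if the old winner lies in a leading cycle $K$ and $r$ is one of its rankings $r_x$, then the new winner lies in $K$.
\end{enumerate}
Indeed, (L2) says that the reverse change is not a manipulation. For (L1), a different winner would be above $x$ in the new report, hence also in the old one, and the bloc could manipulate.

\medskip
\textbf{1.I (quotas)} Fix $K\in\K$. For distinct $x,y\in K$, let $[x,y)$ be the arc $\{x,x^+,\dots,y^-\}$. This is the set that $r_x$ ranks above $y$.

Suppose every bloc reports $r_x$ or $r_y$. Starting from unanimity on $r_y$, (L2) shows that the winner lies in $[x,y)\cup\{y\}$. Symmetrically, it lies in $[y,x)\cup\{x\}$. So it is $x$ or $y$.

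Let $\beta$ be the share reporting $r_y$. If $y$ wins at $\beta$, it wins at every larger share that has a winner. Otherwise voters with ranking $r_y$ could manipulate at one of the small steps leading back to $\beta$. Hence there is a \emph{quota} $q(x,y)\in[0,1]$ such that, for generic $\beta$, the winner is $y$ if $\beta>q(x,y)$ and $x$ if $\beta<q(x,y)$. Clearly $q(x,y)+q(y,x)=1$.

\begin{lemma}
Suppose $y\in K$ wins at generic weights, with arbitrary reports from $U$. For each $x\in K\setminus\{y\}$, the blocs that rank all of $[x,y)$ above $y$ have total weight at most $q(y,x)$.
\end{lemma}

\begin{proof}
Change these blocs to $r_x$ and all others to $r_y$. By (L1), $y$ still wins.
\end{proof}

\textbf{1.II (weights)} Put $\lambda(x)=q(x,x^+)$. Take one bloc for each ranking $r_x$, and let $e(x)=u(r_x)-\lambda(x^-)$. The winner lies in $K$ by Un and (L2). Applying Lemma 2 to the winner and each of its neighbors gives
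\begin{equation}\label{excess}
x\text{ wins}\quad\Longrightarrow\quad e(x)\ge0\ge e(x^+).
\end{equation}
If $\sum_x\lambda(x)<1$, we could make every $e(x)$ positive, and nobody could win. So $\sum_x\lambda(x)\ge1$.

Every $\lambda(x)$ is positive. Under NV this is immediate. Under N, the permutation taking each $r_x$ to $r_{x^+}$ shows that $\lambda(x)=\lambda(x^+)$, so the $\lambda(x)$ are equal and hence positive. If their sum exceeded one, we could now make every $e(x)$ negative, again contradicting \eqref{excess}. Thus
\[
\sum_{x\in K}\lambda(x)=1,\qquad\text{and under N,}\quad\lambda(x)=1/|K|.
\]

Next fix $x\ne y$. Choose $e$ small, positive on $\{x^+,\dots,y\}$, and negative on the rest of $K$. By \eqref{excess}, only $y$ can win. Letting $e$ tend to zero in Lemma 2 gives $\lambda([y,x))\le q(y,x)$. The same holds with $x$ and $y$ exchanged, and both sides of the two inequalities sum to one. Therefore
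\begin{equation}\label{quota}
q(x,y)=\lambda([x,y)),\qquad\text{so}\qquad\lambda(x)\le q(x,y)\le1-\lambda(y).
\end{equation}

These are the quotas of the weighted Borda Count. A rotation of $K$ that has $x$ above $y$ gives $x$ exactly $q(x,y)$ more points than $y$. So when all voters' rankings of $K$ are rotations, the total scores satisfy
\begin{equation}\label{score}
S(y)-S(x)=u(y\succ x)-q(x,y).
\end{equation}
We write $q_K$ and $\lambda_K$ when several cycles are in play.

\medskip
\textbf{1.III (no veto)} From here on we need only the following form of NV.
\begin{enumerate}
\item[(V)] For some $\eta>0$, at generic weights, a bloc of weight above $1-\eta$ always gets the top of its report.
\end{enumerate}
We show that (V) also holds under the hypotheses of Theorem 1. Let $\eta$ be the least of the weights $\lambda_K(x)$, or $1/2$ if $\K$ is empty.

First let all the other blocs report the same ranking $t$. Let $O$ be the set of outcomes that the large bloc can obtain. By Lemma 1, it always gets its favorite member of $O$, and by Un, $O$ contains the top of $t$.

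Suppose $O$ meets a cycle $K$, and let $x\in K$. The report $r_x$ yields some $y\in K$. If $y\ne x$, Lemma 2 bounds the weight of the large bloc by $q(y,x)\le1-\lambda(x)\le1-\eta$, which is false. So $K\subseteq O$. Since the cycles connect $T$, we have $T\subseteq O$, and the large bloc gets its top.

Now fix the report of the large bloc, with top $x$, and let the other reports vary. If $x$ does not always win, some single change of report, say to $t$, changes the winner from $x$ to another alternative. By (L2), $t$ ranks that alternative above $x$. Change all remaining small blocs to $t$. By (L2), the winner is still above $x$ in $t$, contrary to the case just treated. This proves (V).

\section*{Step 2}

We now show that $\K$, with the weights from Step 1, is a Borda tree.

\medskip
\textbf{2.I (a cycle cannot be expanded)}

\begin{lemma}
Every $s\in U$ restricts to a rotation of every $K\in\K$.
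\end{lemma}

\begin{proof}
Take a small bloc of weight $\delta<\min(\eta,\min_x\lambda(x))$, together with one bloc for each ranking $r_x$. If all the latter blocs report the same $r_x$, then $x$ wins by (V), whatever the small bloc reports. As in Step 1, it follows that the winner is in $K$ whenever they use the rankings $r_x$, $x\in K$. It also follows that the winner is $x$ or $y$ whenever they use only $r_x$ and $r_y$.

Let the small bloc report $s$, and suppose $y$ wins. Leave the small bloc and the bloc reporting $r_{y^+}$ alone, and change the others to $r_y$. Then $y$ still wins. Now change the small bloc to $r_{y^+}$ if $y^+\succ_s y$, and to $r_y$ otherwise. Again $y$ still wins. In the second case this is (L1). In the first, the only other possible winner is $y^+$, and obtaining it would be a manipulation. So, at the original profile,
\begin{equation}\label{succ}
y\text{ wins}\quad\Longrightarrow\quad u(y^+\succ y)\le\lambda(y).
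\end{equation}

Let $d_y=1$ if $y^+\succ_s y$, and $d_y=0$ otherwise. Put $d=\sum_y d_y$, so that $d\ge1$. Suppose $d\ge2$. Give the bloc reporting $r_{y^+}$ a weight close to
\[
\lambda(y)-\delta d_y+\delta(d-1)/|K|.
\]
These numbers are positive and sum to $1-\delta$. They make $u(y^+\succ y)>\lambda(y)$ for every $y$, contradicting \eqref{succ}. Hence $d=1$, which says that $s$ restricts to a rotation.
\end{proof}

A rotation that has $x$ above $y$ has all of $[x,y)$ above $y$. So Lemmas 2 and 3, with \eqref{score}, give the following.
\begin{enumerate}
\item[(W)] At generic weights, the winner under $F$ wins the weighted Borda Count in every cycle of $\K$ that contains it.
\end{enumerate}

\textbf{2.II (how two cycles meet)} Distinct cycles $K,K'\in\K$ share at most one alternative. Otherwise, exchanging their names if necessary, take distinct $x,y\in K\cap K'$ and $z\in K\setminus K'$. The rankings of $K'$ include one with $x\succ y\succ z$ and one with $y\succ x\succ z$. These cannot both restrict to rotations of $K$.

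\begin{lemma}
Let $K\cap K'=\{x\}$, $y\in K\setminus\{x\}$ and $y'\in K'\setminus\{x\}$. Put $q=q_K(x,y)$ and $q'=q_{K'}(x,y')$.
\begin{enumerate}
\item[(a)] $q+q'\ge1$.
\item[(b)] No $s\in U$ has both of these properties: its best members of $K$ and $K'$ are $y$ and $y'$; and, at generic weights, $x$ wins whenever $s$ has a share below $q$ and everyone else ranks $x$ first.
\end{enumerate}
\end{lemma}

\begin{proof}
If (a) fails, put $p=0$. If (b) fails for $s$, take $p$ slightly below $\min(q,q')$. In both cases
\[
p<\min(q,q')\qquad\text{and}\qquad q+q'-p<1.
\]
Write $r'_z$ for the rankings of $K'$. The two inequalities let us form these blocs:
\begin{itemize}
\item one of weight $p$, reporting $s$ (omitted if $p=0$);
\item one of weight slightly below $q-p$, reporting $r_y$;
\item one of weight slightly below $q'-p$, reporting $r'_{y'}$;
\item two small blocs $I$ and $I'$, of total weight below $\varepsilon$, whose weights exceed the respective shortfalls from $q-p$ and $q'-p$;
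\item one with the remaining weight, reporting $r_x$.
\end{itemize}
Bloc $I$ will report $r_x$ or $r_y$, and bloc $I'$ will report $r'_x$ or $r'_{y'}$. On $K$, every report is the rotation beginning at $x$ or at $y$. By \eqref{score}, the weighted Borda winner in $K$ is $x$ if $I$ reports $r_x$, and $y$ if $I$ reports $r_y$. Likewise, $I'$ decides between $x$ and $y'$ in $K'$.

Begin with all blocs other than the first reporting a ranking with top $x$, and with $I,I'$ reporting $r_x,r'_x$. Then $x$ wins. Change the second bloc to $r_y$. The winner stays in $K$ by (L2), so it is still $x$ by (W). The same is true when the third bloc changes to $r'_{y'}$. Applying (L2) and (W) once more to each of $I$ and $I'$, we obtain three entries of the table of winners:
\[
\begin{array}{c|cc}
 & I'\text{ reports }r'_x & I'\text{ reports }r'_{y'}\\ \hline
I\text{ reports }r_x & x & y'\\
I\text{ reports }r_y & y & c
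\end{array}
\]

At the last entry, $I$ and $I'$ could jointly obtain $x$. By WSP, $c$ is at least as good as $x$ according to $r_y$ or to $r'_{y'}$. So $c\in K\cup K'$, and (W) gives $c\in\{y,y'\}$. If $c=y$, then $I$ can manipulate at the upper right entry, because $r_x$ ranks $y$ above $y'$. If $c=y'$, then $I'$ can manipulate at the lower left entry. Both contradict Lemma 1.
\end{proof}

Taking $y$ and $y'$ to be the successors of $x$ in part (a) proves (T3).

\medskip
\textbf{2.III (the cycles form a tree)}

\begin{lemma}
Let $s\in U$ have top $a$, and let $x\ne a$ be a contender. There is exactly one $K\in\K$ containing $x$ whose $s$-best member $b$ differs from $x$. At generic weights, $x$ wins whenever $s$ has a share below $q_K(x,b)$ and everyone else ranks $x$ first.
\end{lemma}

\begin{proof}
Say that $a$ is \emph{reached} at stage $0$. If the $s$-best member $b$ of a cycle $K$ is reached at stage $j$, say that the other members are reached \emph{through $K$} at stage $j+1$. We prove both conclusions for reached $x$ by induction on the stage.

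Let $x$ be reached through $K$, and let $s$ have share $p<q_K(x,b)$. We first claim that $b$ wins if everyone else reports $r_b$. If $b=a$, this follows from Un and (L1). Otherwise $b$ was reached earlier through some $K_0$, with best member $b_0$. We have $K_0\ne K$, because $b$ is best in $K$ and not in $K_0$. By \eqref{quota} and (T3),
\[
p<q_K(x,b)\le1-\lambda_K(b)\le\lambda_{K_0}(b)\le q_{K_0}(b,b_0).
\]
The claim now follows from the inductive hypothesis.

Change the other voters from $r_b$ to $r_x$. The winner stays in $K$ by (L2). Since $p<q_K(x,b)$, it is $x$ by (W) and \eqref{score}. By (L1), $r_x$ may be replaced by any rankings with top $x$. This is the second conclusion. Lemma 4(b) then shows that $x$ is $s$-best in every other cycle containing it, which is the first.

Finally, a cycle containing a reached alternative consists of reached alternatives. Either that alternative was reached through the cycle, or it is the cycle's best member. Since the cycles connect $T$, every contender is reached.
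\end{proof}

Lemma 5 gives $\sum_{K\in\K}(|K|-1)=|T|-1$. The graph in (T1) is connected, with $|T|+|\K|$ vertices and $\sum_K|K|=|T|+|\K|-1$ edges. So it is a tree.

We record a fact about any family satisfying (T1).
\begin{enumerate}
\item[(S)] Choose one member of each cycle so that no contender is passed over in two cycles. Then exactly one contender $a$ is never passed over, and the choice in each cycle is its member nearest to $a$.
\end{enumerate}
The first assertion holds because there are $\sum_K(|K|-1)=|T|-1$ instances of being passed over. For the second, $a$ is chosen in all its cycles. Their other members have then been passed over once, so they are chosen in all their other cycles. Continue outward from $a$.

Apply (S) to the $s$-best members. Together with Lemma 3, it gives (T2). Thus $\K$ is a Borda tree.

\section*{Step 3}

\textbf{3.I (the rule of a Borda tree)} In this part, take any Borda tree on any domain. Define its quotas by \eqref{quota}, so that \eqref{score} holds. The quotas lie strictly between $0$ and $1$. Hence, among profiles with any given support, equal scores within a cycle occur only on a null set.

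Consider a profile with no such equality. If $x$ loses the count in $K$, then a share above $\lambda_K(x)$ prefers some member of $K$ to $x$. By (T2), no voter does this in two different cycles containing $x$. By (T3), then, $x$ loses in at most one cycle. Fact (S) now shows that the rule $G$ has a unique winner and that
\begin{equation}\label{gate}
\text{the winner in each cycle is its member nearest to }G(u).
\end{equation}
Strict wins survive small perturbations, so at the remaining profiles at most one contender wins all its cycles. Thus $G$ is a voting rule, and the set on which it elects a given contender is open. It satisfies A and NV, and by (T2) it depends only on the voters' tops.

Let $x\ne y$ be contenders. Let $K$ be the first cycle on the path from $x$ to $y$, and let $z$ be its member nearest to $y$. For every $r\in U$,
\begin{equation}\label{neighbor}
y\succ_r x\quad\Longrightarrow\quad z\succ_r x.
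\end{equation}
Indeed, if $z$ is the member of $K$ nearest to the top of $r$, then $z\succ_r x$ by (T2). If not, the path from $z$ to $y$ leads away from that top, and (T2) gives $z\succeq_r y$.

Suppose $G(u)=x$ and $G(u')=y$. By \eqref{score}, \eqref{gate} and continuity,
\[
u(z\succ x)<q_K(x,z)\le u'(z\succ x).
\]
By \eqref{neighbor}, voters who prefer $y$ to $x$ already count toward $u(z\succ x)$, so they cannot raise it by misreporting. Hence $G$ satisfies SP, which proves Theorem 2(b). We also have $u(y\succ x)\le u(z\succ x)<1$, so
\begin{equation}\label{pareto}
\text{no contender is preferred to }G(u)\text{ by every voter.}
\end{equation}

\textbf{3.II (excluding non-contenders)} Let $G$ now be the rule of the tree from Step 2. By (W), $F$ agrees with $G$ at generic weights whenever $F$ elects a contender. We must show that it does elect one.

Fix generic weights in which one bloc, called bloc $0$, is more than twice as heavy as each other bloc. Write $f(r,v)$ and $g(r,v)$ for the winners under $F$ and $G$ when bloc $0$ reports $r$ and the others report the list $v$. For each contender $x$, fix a ranking $t_x\in U$ with top $x$. Call $x$ \emph{available} at $v$ if $g(t_x,v)=x$. Note that $g(r,v)$ is always available. Call $v$ \emph{good} if $f(r,v)\in T$ for some $r$, and \emph{bad} otherwise.

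\begin{lemma}
If $v$ is good, then $f(t_x,v)=x$ for every $x$ available at $v$.
\end{lemma}

\begin{proof}
Let $x_0=f(r,v)\in T$, which is available by (W). Let $x_0,K_1,x_1,\dots,K_l,x_l=x$ be the path to $x$ in the tree.

Each $x_i$ is available. Indeed, in any cycle containing $x_i$, it is the member nearest to $x_0$ or the member nearest to $x$. By \eqref{gate}, it wins that cycle when bloc $0$ reports $t_{x_0}$ or $t_x$, respectively. It continues to win there when bloc $0$ puts $x_i$ first.

Suppose bloc $0$ can obtain $x_{i-1}$ under $F$. By (L2), reporting the ranking $r_{x_i}$ of $K_i$ yields a member of $K_i$. That member is a contender, so it equals $g(r_{x_i},v)=x_i$. By induction, bloc $0$ can obtain $x$, and (L1) finishes the proof.
\end{proof}

\begin{lemma}
Every list $v$ is good.
\end{lemma}

\begin{proof}
A list of identical reports is good by Un. So if a bad list exists, there are a good list $v$, a bloc $i$ and a ranking $s$ such that changing the report of $i$ to $s$ produces a bad list $v'$. Among all such choices, take one that maximizes the number of reports of $s$ in $v'$. Put $x=g(s,v)$ and $t=t_x$. We claim:
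\begin{enumerate}
\item[($*$)] $x$ is available at every list obtained from $v$ by changing any number of reports to $t$ and at most two reports to $s$.
\end{enumerate}
To see this, compare the resulting profile, with bloc $0$ reporting $t$, to the profile $(s,v)$. Bloc $0$ has left $s$, and it outweighs the two blocs that join $s$. So no share $u(y\succ x)$ has increased, and $x$ still wins under $G$.

We maintain two lists $h$ and $h'$. They differ only in that bloc $i$ reports $t$ in $h$ and $s$ in $h'$, and they satisfy
\[
f(t,h)=x,\qquad h'\text{ is bad}.
\]
Initially $h'=v'$, and $f(t,h)=x$ by Lemma 6 and (L1). For any such pair, $f(t,h')\notin T$, so (L2) gives $f(t,h')\succ_s x$. In particular, $x$ is not the top of $s$.

Suppose some bloc $j$ reports neither $s$ nor $t$ in $h'$. Let $h'_s$ and $h'_t$ be the lists obtained by changing its report to $s$ and to $t$. By (L2),
\[
f(t,h'_s)\succeq_s f(t,h')\succ_s x.
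\]
But $x$ is available at $h'_s$ by ($*$), so $h'_s$ is bad by Lemma 6. Then $h'_t$ is bad too. Otherwise the change from $h'_t$ to $h'_s$ would contradict our maximal choice, since $h'_s$ has one more report of $s$ than $v'$. We may therefore change the report of $j$ to $t$ in both $h$ and $h'$. By (L1), the displayed properties are preserved.

Eventually $h'$ contains only $s$ and $t$, and $x$ is available at $h'$ by ($*$). Take $K$ and $b$ as in Lemma 5. Since $x$ wins the count in $K$, the share of $s$ is below $q_K(x,b)$. Lemma 5 gives $f(t,h')=x$, although $h'$ is bad.
\end{proof}

\textbf{3.III (all profiles)} Take a full-support profile at which $G$ elects $x$. Divide it into blocs so that bloc $0$ reports $t_x$ and is more than twice as heavy as every other bloc. After an arbitrarily small perturbation the weights are generic, and $F$ elects $x$ by Lemmas 6 and 7. So $F$ and $G$ have the same winner on a dense set of profiles.

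Now let $u$ be any profile at which $F$ has a winner and $G(u)=x$. Let $u(r)>0$. If $U=\{r\}$, then $F(u)=x$ by Un. Otherwise, consider the full-support profiles $u'$ near $u$ with $u'(s)>u(s)$ for all $s\ne r$. They form a nonempty open set on which $G$ elects $x$, so $F(u')=x$ for one of them. A coalition of size below $\varepsilon$, all with ranking $r$, can move from $u$ to $u'$. By WSP, $F(u)\succeq_r x$. Thus
\begin{equation}\label{final}
F(u)=G(u),\quad\text{or every voter prefers }F(u)\text{ to }G(u).
\end{equation}
The second possibility is excluded if a positive share ranks $G(u)$ first. By \eqref{pareto}, it is also excluded if $T=X$. This proves Theorem 2.

\medskip
\textbf{3.IV (Borda or Condorcet)} Assume the hypotheses of Theorem 1. Then $\lambda_K(x)=1/|K|$ by 1.II. By (T3), distinct cycles that meet are both pairs. Since the cycles connect $T$, there are two cases.

\textbf{Case 3.IV.1.} There is one cycle, with at least three members. By Lemma 3, $U$ restricts to a Condorcet Cycle domain on $T$, and $G=F^B(\cdot,T)$. If $G(u)=x$, then $u(x\succ x^-)>1/|T|$ by \eqref{score}. The voters who prefer $x$ to $x^-$ rank $x$ first, so \eqref{final} gives $F=G$. This is (B).

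\textbf{Case 3.IV.2.} Every cycle is a pair. The pairs are the edges of a tree on $T$, and (T2) says that $U$ is single-peaked on it. Now $G(u)=x$ means that $x$ has a strict majority against each neighbor. By \eqref{neighbor}, this is equivalent to $F^C(u,T)=x$. With \eqref{final}, this proves (C). It also proves the last assertion of Theorem 1 when $T=X$.

Suppose finally that each three-alternative restriction of $U$ admits a rule satisfying the axioms. No such restriction can properly contain a Condorcet Cycle domain. If it did, it would be cycle-rich, and Lemma 3 would fail for it.

Let $x\in T$ and $c\notin T$. We claim that all rankings with $c\succ x$ have their tops in the same branch of the tree at $x$. Suppose $s$ and $s'$ are two such rankings with tops in different branches. On the path from $x$ to the top of $s$, there is an edge from $z$ to $z'$ with $z'\succ_s c\succ_s z$. This path leads away from the top of $s'$, so $c\succ_{s'}x\succeq_{s'}z\succ_{s'}z'$. The pair $(z,z')$ is also a leading cycle. The restriction of $U$ to $\{z,z',c\}$ therefore contains
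\[
z'cz,\qquad czz',\qquad zz'c,\qquad z'zc.
\]
The first three form a Condorcet Cycle domain, which is a contradiction.

So if $G(u)=x$, the voters preferring $c$ to $x$ all prefer the same neighbor of $x$ to $x$, and they are a strict minority. Hence $F^C(u,X)=x$. Conversely, if $F^C(u,X)=x$, then $G$ elects $x$ at nearby generic profiles. Thus $x\in T$ and $G(u)=x$. No alternative is unanimously preferred to a Condorcet winner, so \eqref{final} gives $F=F^C(\cdot,X)$. This proves Theorem 1.

For the Corollary, necessity and uniqueness follow from Theorem 1. For existence, apply Theorem 2(b), with equal weights, to the single cycle $X$ or to the edges of the tree. The resulting rules are $F^B(\cdot,X)$ and $F^C(\cdot,X)$, which are neutral.

\section*{Step 4}

We finish by showing that richness in the original sense is not enough when $|X|\ge4$, and that $T$ cannot be replaced by $X$ in (B). Each rule below is the rule of a Borda tree with one cycle, so it satisfies A and SP. Its winner always has first-place votes, so it satisfies P.

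To check N, describe an ordered pair of rankings $(r,r')$ by its \emph{pattern}, the list of positions in $r$ of the successive entries of $r'$. A relabeling takes one pair to another exactly when their patterns agree. Profiles with only one ranking present no difficulty.

\medskip
\textbf{4.I (four alternatives)} Let $U$ consist of
\[
r_1=xyzw,\qquad r_2=yzwx,\qquad r_3=zwxy,\qquad r_4=zxyw.
\]
This domain is rich, and so is each of its three-alternative restrictions. Two of these restrictions are Condorcet Cycle domains and the other two are single-peaked, so each admits a rule satisfying the axioms. Let $G$ be the weighted Borda Count on $(x,y,z)$ with weights $(1/4,1/4,1/2)$.

The patterns of the pairs $(r_i,r_j)$ are:
\[
\begin{array}{c|cccc}
 &j=1&j=2&j=3&j=4\\ \hline
i=1&&2341&3412&3124\\
i=2&4123&&2341&2413\\
i=3&3412&4123&&1342\\
i=4&2314&3142&1423&
\end{array}
\]
So N only compares profiles on $\{r_1,r_2\}$ with profiles on $\{r_2,r_3\}$, and requires symmetry on $\{r_1,r_3\}$. In the first two cases, the top of the second ranking wins exactly when its share exceeds $1/4$. On $\{r_1,r_3\}$, the majority decides. Hence $G$ satisfies N.

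With shares $0.7$ on $r_1$ and $0.3$ on $r_2$, the rule $G$ elects $y$, while $F^C(\cdot,X)$, $F^C(\cdot,T)$ and $F^B(\cdot,T)$ elect $x$. With $0.4$ on $r_1$ and $0.6$ on $r_4$, it elects $z$, while $F^B(\cdot,X)$ elects $x$. These disagreements persist at nearby profiles with full support.

\medskip
\textbf{4.II (five or more alternatives)} For $n\ge3$, let
\[
U=\{\,xya_1a_2\cdots a_n,\quad yxa_2\cdots a_na_1\,\}.
\]
This domain is rich and cycle-connected. The relabeling that takes the first ranking to the second has order greater than two, so it does not exchange them. Thus the rule that elects $y$ when its share of first places exceeds $2/3$, and $x$ when that share is below $2/3$, satisfies N. At share $0.6$ it elects $x$, while both classical rules elect $y$, on $T$ and on $X$. This also shows that cycle-connectedness cannot replace cycle-richness in Theorem 1.

\medskip
\textbf{4.III (the role of the contenders)} The domain $U=\{xyzw,yzxw,zxyw,xywz\}$ is cycle-rich, with $T=\{x,y,z\}$. Comparing patterns shows that N involves only the rotations of $x,y,z$ on the first three rankings, and the exchange of $z,w$ on the first and last. The rule $F^B(\cdot,T)$ respects both, so it satisfies all the axioms. With shares $0.3$ on $xywz$ and $0.7$ on $zxyw$, it elects $z$, whereas $F^B(\cdot,X)$ elects $x$.

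\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aswal, Navin, Shurojit Chatterji, and Arunava Sen. 2003. ``Dictatorial domains.'' \textit{Economic Theory} 22:45--62.

Barber\`a, Salvador, and Bezalel Peleg. 1990. ``Strategy-proof voting schemes with continuous preferences.'' \textit{Social Choice and Welfare} 7:31--38.

Barbie, Martin, Clemens Puppe, and Attila Tasn\'adi. 2006. ``Non-manipulable domains for the Borda count.'' \textit{Economic Theory} 27:411--430.

Carlstein, Anne Elizabeth. 2020. \textit{Exploring Weak Strategy-Proofness in Voting Theory.} Senior thesis, Harvard University. arXiv:2005.07521.

Chatterji, Shurojit, Remzi Sanver, and Arunava Sen. 2013. ``On domains that admit well-behaved strategy-proof social choice functions.'' \textit{Journal of Economic Theory} 148:1050--1073.

Chatterji, Shurojit, and Huaxia Zeng. 2022. ``A taxonomy of non-dictatorial unidimensional domains.'' arXiv:2201.00496.

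Danilov, Vladimir I. 1994. ``The structure of non-manipulable social choice rules on a tree.'' \textit{Mathematical Social Sciences} 27:123--131.

Dasgupta, Partha, and Eric Maskin. 2019. ``Elections and Strategic Voting: Condorcet and Borda.'' Working paper.

Dasgupta, Partha, and Eric Maskin. 2020. ``Strategy-Proofness, Independence of Irrelevant Alternatives, and Majority Rule.'' \textit{American Economic Review: Insights} 2(4):459--474.

Demange, Gabrielle. 1982. ``Single-peaked orders on a tree.'' \textit{Mathematical Social Sciences} 3:389--396.

Moulin, Herv\'e. 1980. ``On strategy-proofness and single peakedness.'' \textit{Public Choice} 35:437--455.

Muller, Eitan, and Mark A. Satterthwaite. 1977. ``The equivalence of strong positive association and strategy-proofness.'' \textit{Journal of Economic Theory} 14:412--418.
\par}

\end{document}
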